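# The Worst-Case Mixing Time of the Triangulation Walk on Non-Convex Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

The random walk that flips one diagonal at a time mixes in polynomial time on the triangulations of a convex polygon. We ask how far this theorem extends when the polygon has reflex vertices.

We show that, over simple $n$-gons in general position with at most $r$ reflex vertices, the largest mixing time is $(n/r)^{(1/2+o(1))r}$ whenever $r\to\infty$ and $r=o(n)$. For fixed $r$ it lies between $n^{r/2-O(1)}$ and $n^{r/2+O(\sqrt r)}$. Thus a polynomial bound holds for the whole class exactly when $r$ is bounded. The lower bound comes from a star-shaped polygon and extends to chains that replace many diagonals at once. The upper bound rests on an estimate of how many triangulations are lost when a polygon is cut along a segment.

## 1 Introduction

Two triangulations of a polygon differ by a *flip* if one arises from the other by exchanging the diagonals of a convex quadrilateral. Performing flips at random gives a Markov chain, the *triangulation walk*, whose stationary distribution is uniform.

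For a convex $n$-gon, Molloy, Reed and Steiger [11] proved a polynomial upper bound on the mixing time and a lower bound of $\Omega(n^{3/2})$. McShine and Tetali [10] obtained $O(n^5\log n)$ by comparison with a chain on Dyck paths. That bound is one of the two main applications in Randall and Tetali's account [12] of the comparison method of Diaconis and Saloff-Coste [3], where it is motivated by the problem of sampling triangulations without convexity. It has since been improved to $O(n^3\log^3 n)$ by Eppstein and Frishberg [4], and to $\tilde O(n^{5/2})$ by Alev, Frishberg, Sarantis and Tetali [1].

Less is known in the non-convex case. Hurtado, Noy and Urrutia [6] showed that any two triangulations of an $n$-gon with $r$ reflex vertices are $O(n+r^2)$ flips apart. A uniform triangulation of any simple polygon can be generated in polynomial time by dynamic programming [5]. So neither the diameter nor computational hardness prevents rapid mixing. Caputo, Martinelli, Sinclair and Stauffer [2] proved slow mixing for lattice triangulations, under weights that favor long edges. We know of no earlier bound on the mixing time in terms of $r$.

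Here we determine the worst-case dependence on $r$, including the constant in the exponent. Let $\tau^*(n,r)$ be the largest mixing time over simple $n$-gons with at most $r$ reflex vertices and no three vertices collinear. We prove that, for $n\ge4$ and $1\le r\le n$,

$$\Big(\frac nr\Big)^{r/2}e^{-O(r+\log n)}\ \le\ \tau^*(n,r)\ \le\ \Big(\frac nr\Big)^{r/2}e^{O(r+\sqrt r\log n)} .$$

Roughly speaking, each reflex vertex can cost a factor $\sqrt{n/r}$, and no more. In particular, any unbounded number of reflex vertices, however slowly it grows, can destroy polynomial mixing.

The bottleneck comes from the factor $m^{-3/2}$ in the growth of the Catalan numbers. Because of this factor, a shallow convex pocket with $L$ edges contributes about $L$ times more triangulations when it is joined to a long arc opposite it. We arrange two rows of about $r/2$ pockets so that only one row can be joined at a time. Concave chains as a source of rigidity go back to [6], and the need to remove long edges in one direction before creating them in another also underlies the bottleneck of [2].

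For the upper bound we cover the state space by overlapping sets on which the walk is fast, as in Madras and Randall [9]. We then connect these sets by canonical paths, in the spirit of Jerrum and Sinclair [7]. There are two main steps. First, straight cuts lose a factor of only about $n/r$ per reflex vertex. Second, the cuts can be scheduled so that at most half of the largest possible loss is incurred at any one time.

Section 2 collects the tools. Section 3 constructs the slow polygon, and Section 4 proves the matching upper bound.

## 2 Mixing rates and dissections

Throughout, $R$ is a simple polygon with $n\ge4$ vertices, no three collinear, and $t(R)$ is its number of triangulations. Constants implied by $O(\cdot)$ are absolute.

**• mixing time and the spectral gap**

With probability $1/2$ the walk stays where it is. Otherwise it picks one of the $n-3$ diagonals uniformly and flips it if possible. The *mixing time* $\tau$ of a chain is the number of steps needed to come within variation distance $1/4$ of stationarity from the worst start.

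For a function $f$ on triangulations, let $\mathcal E(f)$ be the sum of $(f(T)-f(T'))^2$ over unordered pairs that differ by a flip. Let $\kappa(R)$ be the least nonnegative number such that

$$\sum_T (f(T)-\bar f)^2\le \kappa(R)\,\mathcal E(f)\qquad\text{for all } f,$$

where $\bar f$ is the mean. The inverse spectral gap of the walk is $2(n-3)\kappa(R)$. For a Cartesian product of flip graphs, the corresponding constant is the maximum over the factors. We use the following known results.

**Theorem 1**
*(i) ([12, Theorem 1]) The triangulation walk has $\tau=O(1+n^2\kappa(R))$.*

*(ii) ([10]; [12, Theorems 1 and 6]) If $R$ is convex, then $\kappa(R)\le n^{O(1)}$.*

*(iii) ([6]) Any two triangulations of $R$ are joined by $O(n^2)$ flips.*

*(iv) ([8, Theorem 7.4]) For an ergodic chain $P$ with stationary distribution $\pi$, and a set $S$ with $0<\pi(S)\le1/2$,*
$$\tau\ge \frac{\pi(S)}{4\sum_{x\in S,\,y\notin S}\pi(x)P(x,y)} .$$

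**• cells and packings**

A convex $(m+2)$-gon has $c_m$ triangulations, where the Catalan numbers satisfy

$$\tfrac12\,4^m(m+1)^{-3/2}\le c_m\le 4^m(m+1)^{-3/2},\qquad c_m\le4c_{m-1},\qquad c_xc_y\le c_{x+y}.\tag{1}$$

A *chord* is a side or a diagonal of $R$, and a *cell* is a simple polygon bounded by chords. We write $\rho(Q)$ for the number of reflex angles of a cell $Q$. Every non-crossing set of diagonals extends to a triangulation, and two diagonals cross exactly when their endpoints alternate around $R$. Hence a cell with $m+2$ vertices has at most $c_m$ triangulations. Also, a cell whose vertices are all vertices of another cell lies inside that cell.

A *packing* $\mathcal P$ is a family of cells with disjoint interiors. Its *weight* is $w(\mathcal P)=\prod_{Q\in\mathcal P}t(Q)$, and the empty packing has weight 1. One packing *refines* another if each cell of the first lies in a cell of the second. A *dissection* is a non-crossing set of diagonals. We identify it with the packing formed by the cells into which it divides $R$.

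At each reflex vertex $v$, fix a direction that points at no vertex and divides the angle into two angles smaller than $\pi$. Given a triangulation, we say that $v$ *selects* the triangle entered in this direction. If a cell is a union of triangles and is reflex at $v$, then it contains the triangle selected by $v$. In particular, a vertex is reflex in at most one cell of a dissection.

We also need a standard fact of Sperner type.

**Lemma 2** *Color the vertices of a polygon with $m$ colors, each color class being a cyclic interval. Then every triangulation has exactly $\max(m-2,0)$ three-colored triangles. The diagonals among their sides, at most $3m$ in number, form a dissection in which every other cell has at most two colors.*

**Proof.** The count is clear for a triangle and for $m\le2$. Otherwise remove an ear. If its tip is alone in its color class, the ear is three-colored and $m$ drops by one. If not, the ear is not three-colored and $m$ is unchanged. The count follows by induction, and applying it to each cell gives the last assertion. □

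**• comparison along a sequence of packings**

**Proposition 3** *Let $\Delta^*$ be a dissection, and let $\mathcal D$ be a family of dissections such that every triangulation contains a member of $\mathcal D$. Let $K,B\ge1$. Suppose each $\Delta\in\mathcal D$ is joined to $\Delta^*$ by a sequence of $O(n)$ packings in which*

*(a) of any two consecutive packings, one refines the other;*

*(b) every cell $Q$ has $\kappa(Q)\le K$;*

*(c) every packing has weight at least $w(\Delta)/B$.*

*Then $\kappa(R)\le n^{O(1)}|\mathcal D|\,KB$.*

**Proof.** Given a packing $\mathcal P$, fix a triangulation of the part of $R$ that it does not cover, and triangulate its cells in all possible ways. Call the resulting set of $w(\mathcal P)$ triangulations a *box* of $\mathcal P$. The flip graph on a box is the product of the flip graphs of the cells. A dissection $\Delta$ has only one box. Fix $f$, and write $m_\Delta$ for its mean on that box.

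By Theorem 1(iii), two boxes of $\mathcal P$ are related by $O(n^2)$ flips in the uncovered part. Each such flip gives a perfect matching between two boxes. By Cauchy–Schwarz, the means of $f$ on any two boxes of $\mathcal P$ therefore differ by $O(n^2)\sqrt{\mathcal E(f)/w(\mathcal P)}$.

If $\mathcal P'$ refines $\mathcal P$, then a box $S$ of $\mathcal P$ contains a box $S'$ of $\mathcal P'$. By (b), their means $m$ and $m'$ satisfy
$$w(\mathcal P')(m'-m)^2\le\sum_{T\in S}(f(T)-m)^2\le K\mathcal E(f).$$

Adding these differences along the sequence and using (c), we get $w(\Delta)(m_\Delta-m_{\Delta^*})^2\le n^{O(1)}KB\,\mathcal E(f)$. The boxes of the members of $\mathcal D$ cover all triangulations, so
$$\sum_T(f(T)-m_{\Delta^*})^2\le\sum_{\Delta\in\mathcal D}\Big(K\mathcal E(f)+w(\Delta)(m_\Delta-m_{\Delta^*})^2\Big).$$
The left side is at least $\sum_T(f(T)-\bar f)^2$, and the proposition follows. □

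## 3 A slowly mixing polygon

### 3.1 The construction

Let $4\le r\le n/4$. Put $k=\lfloor r/2\rfloor-1$ and $L=\lfloor (n-8)/(4k)\rfloor$. Choose integers $M,M'$, differing by at most one, with $8+2kL+M+M'=n$. Then $L\ge\max(1,n/(8r))$ and $kL\le M,M'\le3kL$.

Start from the cross-shaped 12-gon with vertices $(\pm1,\pm1)$, $(\pm\frac12,\pm4)$ and $(\pm4,\pm\frac12)$. Call the points $(\pm1,\pm1)$ its *corners*, and call its four sides of unit length its *ends*. We modify the ends as follows.

- Replace the south and west ends by convex arcs that bulge outward, with $M$ and $M'$ edges respectively.
- Replace the north end by a strictly concave chain $p_0,\dots,p_k$ that bulges inward, numbered from left to right. Then replace each edge of this chain by a convex arc with $L$ edges that bulges outward. These arcs are the *pockets*.
- Treat the east end in the same way as the north end.

All new edges are taken nearly parallel to the end they replace, and the pockets are taken much flatter than the concave chains. A final small perturbation gives general position.

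The resulting polygon $R_{n,r}$ is star-shaped about the origin. It has $n$ vertices, of which $2k+2\le r$ are reflex, and it has three further properties.

1. No chord joins two adjacent ends, since the midpoint of such a segment is outside the polygon.
2. Every north vertex is joined by a diagonal to every south vertex, and likewise for east and west. We call these diagonals *vertical* and *horizontal*, and both kinds *long*. Every vertical diagonal crosses every horizontal one.
3. No chord joins two north vertices lying strictly on opposite sides of some $p_i$, and likewise in the east. Indeed, for flat enough pockets such a segment passes above $p_i$, outside the polygon.

### 3.2 The bottleneck

Let $\Omega_V$ and $\Omega_H$ be the sets of triangulations having a vertical and a horizontal diagonal, respectively. They are disjoint. Let $\Omega_b$ be the set of triangulations with at most $b$ long diagonals, and put $Z=c_L^{2k}c_Mc_{M'}$.

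**Claim 1.** Both $|\Omega_V|$ and $|\Omega_H|$ are at least $e^{-O(r)}L^{k-1}Z$.

**Proof.** Divide the south arc at vertices $z_0,\dots,z_k$, from left to right, into parts with $y_1,\dots,y_k\ge1$ edges. This can be done in $\binom{M-1}{k-1}\ge L^{k-1}$ ways. The diagonals $p_iz_i$ cut out $k$ convex cells. In the $i$th cell, cut off the ear at $p_i$ and triangulate the rest freely. Then $z_i$ is the leftmost south neighbor of $p_i$ for each $i\ge1$, so different divisions give different triangulations.

By (1) and the inequality of arithmetic and geometric means, each division allows
$$\prod_{i=1}^k c_{L+y_i-1}\ \ge\ 8^{-k}4^{kL+M}(4L)^{-3k/2}\ \ge\ 64^{-k}c_L^kc_M$$
choices. Independently, close each east pocket and the west arc by a chord, and triangulate the resulting cells in $c_{L-1}^kc_{M'-1}\ge4^{-k-1}c_L^kc_{M'}$ ways. Complete the triangulation arbitrarily. The argument for $\Omega_H$ is the same. □

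**Claim 2.** For every integer $b\ge r$, we have $|\Omega_b|\le e^{O(r+\log n)}(b/r)^rZ$.

**Proof.** Give each end and each corner its own color, and apply Lemma 2. At the cost of a factor $n^{O(1)}$, we may fix the resulting dissection. By properties 1 and 2, each cell other than the three-colored triangles consists of an interval of one end together with either a corner or an interval of the opposite end. There is at most one cell of the latter kind, since no three-colored triangle lies between two long diagonals.

Split all these intervals at the endpoints of the pockets. This gives $O(r)$ edge-disjoint *parts*, each within a single convex arc.

In a triangulation of a two-colored cell, the triangles with both colors form a strip. The one-colored side of such a triangle is its *base*. The bases form a path along each interval, and by property 3 this path visits the endpoints of all its parts. Consider a part with $x$ edges. The number of ways to cover it by $j$ bases, and to triangulate the polygons that they cut off, is the ballot number
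$$\frac{j}{2x-j}\binom{2x-j}{x}\ \le\ j\,2^{-j}4^xx^{-3/2}\ =\ O(j\,2^{-j}c_x).$$

In a cell with a corner, the bases determine the strip. Summing over $j$ then gives $O(c_x)$ for each part.

The cell joining opposite ends, if present, has $h\le k+1\le r/2$ parts. Suppose they carry $j_1,\dots,j_h$ bases. Then $\sum j_i\le b$, and the bases can be assembled into a strip in at most $2^{\sum j_i}$ ways. This cancels the factors $2^{-j_i}$. Besides $O(c_x)$ for each part, there remains the factor
$$\sum_{j_1+\dots+j_h\le b}j_1\cdots j_h=\binom{b+h}{2h}\le\frac{(2b)^{2h}}{(2h)!}\le\frac{(2b)^r}{r!}\le\Big(\frac{2eb}{r}\Big)^r .$$
Finally, by (1), the product of $c_x$ over all parts is at most $Z$. □

Let $S$ be the smaller of $\Omega_V$ and $\Omega_H$. A step that replaces at most $b$ diagonals can leave $S$ only from a state in $\Omega_b$. For a chain with such steps and uniform stationary distribution, Theorem 1(iv) gives $\tau\ge|S|/(4|\Omega_b|)$. Since $L^{k-1}\ge(n/r)^{r/2}e^{-O(r+\log n)}$, the two claims prove the following.

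**Theorem 4** *Let $4\le r\le n/4$ and $b\ge r$. Every ergodic Markov chain on the triangulations of $R_{n,r}$ that has uniform stationary distribution and replaces at most $b$ diagonals per step satisfies*
$$\tau\ \ge\ \Big(\frac{nr}{b^2}\Big)^{r/2}e^{-O(r+\log n)} .$$
*In particular, taking $b=r$, the triangulation walk has $\tau\ge(n/r)^{r/2}e^{-O(r+\log n)}$.*

**Remark 1.** Adding larger moves, as is done for the tiling chains in [12], does not remove the obstruction unless the moves are very large. For fixed $r$ and $0<\delta<1/2$, a chain as in Theorem 4 that replaces up to $n^{1/2-\delta}$ diagonals per step still needs $n^{\delta r-O(1)}$ steps.

## 4 A matching upper bound

In this section $R$ has at most $r$ reflex vertices, where $1\le r\le n$, and we put $\theta=n/r$.

### 4.1 A first estimate

**Lemma 5** *Every cell $Q$ has $\kappa(Q)\le n^{O(1+\rho(Q))}$.*

**Proof.** Let $Q$ have $q$ vertices. By Theorem 1(ii) we may assume that $\rho=\rho(Q)\ge1$. In a triangulation of $Q$, the sides of the selected triangles give a dissection into convex cells with at most $3\rho$ diagonals. Let $\mathcal D$ be the family of all dissections with these two properties, so that $|\mathcal D|\le n^{O(\rho)}$.

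The endpoints of the diagonals of any two members of $\mathcal D$ divide the boundary of $Q$ into at most $12\rho$ arcs. Each arc lies in a convex cell of both dissections. Closing each arc of more than one edge by a chord therefore gives a packing by convex cells that refines both. By (1), its weight is at least $4^qn^{-O(\rho)}\ge t(Q)n^{-O(\rho)}$. Now apply Proposition 3 to $Q$, with sequences of three packings. □

### 4.2 The cost of a cut

**Lemma 6** *Let $Q$ be a cell with $q$ vertices, and let $\rho=\rho(Q)$. Suppose that a segment $\ell$ through the interior of $Q$ joins interior points of two sides, dividing the vertices into intervals $A$ and $B$. Then there are packings $\mathcal A$ and $\mathcal B$, using only vertices of $A$ and of $B$ respectively, such that*
$$t(Q)\le\theta^{\rho+3/2}\,e^{O(1+\rho+q/\theta)}\,w(\mathcal A)\,w(\mathcal B).$$

**Proof.** Write $A=(a_0,\dots,a_\alpha)$, and order both $A$ and $B$ from the same end of $\ell$. In a triangulation $T$ of $Q$, the triangles meeting $\ell$ form a strip. Each has a base in $A$ or in $B$, and we call its other two sides *rungs*. The bases in $A$ form an increasing path from $a_0$ to $a_\alpha$. The polygon $a_i,\dots,a_j$ is said to *hang* from the chord $a_ia_j$. Everything said about $A$ applies also to $B$.

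*Step 1: marks and gaps.* Let $v\in A$ be reflex in $Q$. If the triangle selected by $v$ is a strip triangle with base in $A$, or lies in the polygon hanging from such a base, mark that base. Otherwise it is a strip triangle with apex $v$ and base in $B$, and we mark $v$ itself, regarded as a base of length zero. There are $k\le\rho$ marks in $A$ and $B$ together. Before, between and after them lie $k+2$ boundary intervals, possibly of length zero, which we call *gaps*.

We claim that the vertices of a gap $a_i,\dots,a_j$ with $j\ge i+2$ span a convex cell. Consider the polygon bounded by the gap, the last rung at $a_i$, the first rung at $a_j$, and $\ell$. Its two angles on $\ell$ are less than $\pi$. No vertex of the gap selects a triangle between these two rungs, since that would create a mark within the gap. So its other angles are also less than $\pi$, and it is convex. This proves the claim.

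Accordingly, a gap with $X$ edges can be closed and triangulated in $t_X$ ways, where $t_0=1$ and $t_X=c_{X-1}$ for $X\ge1$. By (1), $t_X\ge\frac18 4^X(X+1)^{-3/2}$.

*Step 2: triangulations with given marks.* To each marked base associate its strip triangle, and to each marked vertex its first rung. These $k$ *dividers* are ordered along $\ell$, with ties broken arbitrarily. There are at most $2^k$ ways to interleave those of $A$ with those of $B$. Fix one.

Remove the dividers and the polygons hanging from marked bases. This leaves $k+1$ slabs. Suppose the $i$th has $x_i\ge0$ boundary edges in $A$ and $y_i\ge0$ in $B$. These numbers determine the slabs, and the $i$th slab has at most
$$c_{x_i+y_i}\le 4^{x_i}(x_i+1)^{-3/4}\cdot4^{y_i}(y_i+1)^{-3/4}$$
triangulations. With this bound, the sum over all $x_i,y_i$ factors over the gaps. A gap with $X$ edges that is shared among $d$ slabs contributes $4^XS_d(X)$, where
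$$S_d(X)=\sum_{x_1+\dots+x_d=X}\ \prod_{i=1}^d(x_i+1)^{-3/4}.$$
The largest $x_i$ satisfies $x_i+1\ge(X+1)/d$ and is determined by the others. Hence
$$S_d(X)\le d^{7/4}(X+1)^{-3/4}e^{X/\theta}\Big(\sum_{x\ge0}(x+1)^{-3/4}e^{-x/\theta}\Big)^{d-1}.$$
The inner sum is $O(\theta^{1/4})$, and $(X+1)^{3/4}\le\theta^{3/4}e^{X/\theta}$. Therefore
$$4^XS_d(X)\le\theta^{d/4+1/2}\,e^{O(d+X/\theta)}\,t_X .$$

The values of $d$ for the $k+2$ gaps add up to $2(k+1)$, so the exponents of $\theta$ add up to $k+3/2$. Summing over the marks, we obtain
$$t(Q)\le\theta^{\rho+3/2}e^{O(1+\rho+q/\theta)}F_AF_B.\tag{2}$$
Here $F_A$ counts the *configurations* on $A$. A configuration is a marking of $A$ that arises from some $T$, together with triangulations of its closed gaps and of the polygons hanging from its marked bases.

*Step 3: from configurations to one packing.* In a configuration, the marked bases and the chords closing the gaps form an increasing path from $a_0$ to $a_\alpha$ with at most $2\rho+1$ edges. Everything hanging from this path is triangulated. Extend the configuration to a maximal non-crossing set $\Gamma$ of chords with both endpoints in $A$.

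Each $\Gamma$ arises from at most $e^{O(1+\rho)}$ configurations. To see this, extend $\Gamma$ combinatorially to a triangulation of a convex polygon labeled $a_0,\dots,a_\alpha$, and view that as a binary tree rooted at $a_0a_\alpha$. An increasing path with $h$ edges corresponds to a subtree at the root with $h$ leaves, so there are at most $c_{h-1}$ such paths. Given the path, it remains only to say which of its edges and vertices are marked.

Now consider the path $u_0,\dots,u_m$ formed by the outermost chords of $\Gamma$. Together with the endpoints of $\ell$ it forms a polygon, which is convex at those endpoints. Suppose this polygon were convex at some $u_i$ with $0<i<m$. By the usual ear argument, it would have a diagonal joining either $u_{i-1}$ to $u_{i+1}$, or $u_i$ to a reflex vertex. Either diagonal has both endpoints in $A$, contradicting maximality.

So all inner vertices of this path are reflex in $Q$, and there are at most $2^\rho$ possible paths. For each one, the number of sets $\Gamma$ is at most the weight of the packing that hangs from it. Taking $\mathcal A$ to be the heaviest of these packings gives $F_A\le e^{O(1+\rho)}w(\mathcal A)$. The same holds for $B$, and (2) completes the proof. □

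We next cut one dissection by another. A nonempty dissection *induces a coloring* of the vertices of $R$: each endpoint of a diagonal gets its own color, and so does each maximal *run* of the remaining vertices. With $s$ diagonals there are at most $4s$ colors. Each run belongs to exactly one cell.

Let $\Delta$ and $\Delta^*$ be nonempty dissections. We write $C$ for cells of $\Delta$ and $D$ for cells of $\Delta^*$. Let $\mathcal P_{CD}$ be a heaviest packing contained in $C\cap D$, and define the *gains*
$$g(C)=\log t(C)-\sum_D\log w(\mathcal P_{CD}),\qquad g(D)=\log t(D)-\sum_C\log w(\mathcal P_{CD}).$$
These are nonnegative, because a packing inside a cell $Q$ has weight at most $t(Q)$.

**Lemma 7** *If $\Delta$ and $\Delta^*$ have at most $s$ diagonals each, then, summing over the cells $Q$ of both,*
$$\sum_Q\big(g(Q)-\rho(Q)\log\theta\big)_+=O(r+s\log n).$$

**Proof.** By symmetry it suffices to treat the cells $C$. Use the coloring induced by $\Delta^*$, and suppose that $C$ has $q_C$ vertices and $m_C$ colors. By Lemma 2 and the pigeonhole principle, $C$ has a dissection of weight at least $t(C)n^{-O(m_C)}$ into $O(m_C)$ cells, each of which is a triangle or has at most two colors.

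Triangles contribute 1 to the weight and can be discarded. Any other cell $C'$ meets a run, and this run belongs to some cell $D$. If all vertices of $C'$ are vertices of $D$, then $C'\subseteq C\cap D$, and we keep $C'$.

Otherwise the second color class of $C'$ lies strictly beyond one side of $D$. That side crosses the two sides of $C'$ whose endpoints have different colors, and no others. So Lemma 6 applies, and we replace $C'$ by the two packings that it provides. Each of them uses only one color, and hence lies within one cell of $\Delta^*$.

We now have a packing in $C$, each cell of which lies in some $C\cap D$. Its weight is at most $\prod_Dw(\mathcal P_{CD})$. The cells $C'$ have in total at most $\rho(C)$ reflex angles and at most $3q_C$ vertices. Therefore
$$g(C)\le\rho(C)\log\theta+O\big(\rho(C)+q_C/\theta+m_C\log n\big).$$

Finally, $\sum\rho(C)\le r$ and $\sum q_C/\theta\le3r$. Also $\sum m_C=O(s)$, since a change of color around a cell occurs either at one of the $O(s)$ changes around $R$ or along a diagonal of $\Delta$. □

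### 4.3 Scheduling the cuts

An *arrow* on a tree is an ordered pair of nodes, its *tail* and its *head*, with a nonnegative weight. The next lemma refines the familiar observation that an ordering or its reverse has at most half of the arrows pointing backward.

**Lemma 8** *Suppose that the arrows on a finite tree have total weight $\mu$, and that those with any one tail have weight at most $\sigma$. Then the nodes can be deleted one at a time so that the remaining nodes always form a subtree and, at all times, the arrows with deleted head and remaining tail have weight at most $\mu/2+\sigma$.*

**Proof.** Given a root, call an arrow *downward* if its head is a proper descendant of its tail. Call it *lateral* if its ends are distinct and neither is an ancestor of the other.

For adjacent nodes $u,v$, let $d(u,v)$ be the weight of the downward arrows with tail in the subtree of $v$, when the root is $u$. Direct the edge from $u$ to $v$ if $d(u,v)>d(v,u)$, breaking ties arbitrarily. Root the tree at a sink $o$, and let $\mu_1$ and $\mu_2$ be the weights of the downward and the lateral arrows. For each child $v$ of $o$,
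$$2d(o,v)\le d(o,v)+d(v,o)\le\mu_1,$$
since the two middle terms count disjoint sets of arrows that are downward for the root $o$.

Delete the nodes in postorder, either from left to right or from right to left. A lateral arrow loses its head first in exactly one of these two orders. Choose an order in which such arrows have weight at most $\mu_2/2$.

A downward arrow with deleted head and remaining tail either has tail $o$, or lies in the one subtree below $o$ that is partly deleted. These arrows have weight at most $\sigma+\mu_1/2$. No other arrow loses its head before its tail. □

### 4.4 Canonical paths

We now construct the sequences needed for Proposition 3. By Lemma 5 we may assume that $\rho(R)\ge\sqrt r$.

**The endpoints.** Let $\mathcal D_0$ be the family of dissections with at most $3\sqrt r$ diagonals, all of whose cells have fewer than $\sqrt r$ reflex angles. Its members are nonempty.

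Every triangulation contains a member of $\mathcal D_0$. Indeed, root its dual tree, and give each triangle a load equal to the number of vertices selecting it. Repeatedly take a deepest triangle whose remaining subtree has load at least $\sqrt r$, and discard that subtree. At most $\sqrt r$ triangles are taken, and their sides give the required dissection.

Let $\Delta^*$ be a heaviest member of $\mathcal D_0$, and use the coloring that it induces. Let $\mathcal D$ be the family of dissections that have at most $39\sqrt r$ diagonals, contain a member of $\mathcal D_0$, and have at most two colors in each non-triangular cell. By Lemma 2, every triangulation contains a member of $\mathcal D$. Moreover, $|\mathcal D|\le n^{O(\sqrt r)}$, and $w(\Delta)\le w(\Delta^*)$ for every $\Delta\in\mathcal D$.

Fix $\Delta\in\mathcal D$, define gains as in Section 4.2, and let $E=O(r+\sqrt r\log n)$ be the sum in Lemma 7.

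**The intermediate packings.** Give each vertex $v$ a *home* $h(v)$, which is a cell of $\Delta^*$ having $v$ as a vertex. If $v$ is reflex in some cell of $\Delta^*$, choose that one. Vertices of the same color have the same home.

Let $J$ be a set of cells of $\Delta^*$ whose complement is connected in the dual tree, or empty. Say that a cell $C$ of $\Delta$ is *hit* if one of its vertices has its home in $J$. If $C$ is not hit, then all its vertices belong to the union of the cells outside $J$. This union is itself a cell, so it contains $C$. Hence the following form a packing $\mathcal H_J$:

- the cells $D\in J$;
- the cells $C$ that are not hit;
- the cells of $\mathcal P_{CD}$, for all hit $C$ and all $D\notin J$.

This packing equals $\Delta$ when $J$ is empty, and $\Delta^*$ when $J$ contains all cells. Since $\mathcal P_{CD}$ is empty when $C$ is not hit and $D\in J$, we have
$$\log\frac{w(\Delta)}{w(\mathcal H_J)}=\sum_{C\text{ hit}}g(C)-\sum_{D\in J}g(D).\tag{3}$$

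**Charging the gains.** If $v$ is reflex in a cell $C$ of $\Delta$, put $\varphi(v)=\min\{g(C)/\rho(C),\log\theta\}$. Otherwise put $\varphi(v)=0$. Define $\varphi^*(v)$ from $\Delta^*$ in the same way. These charges account for all the gains except for a total of $E$. The inequality $w(\Delta)\le w(\Delta^*)$ says that $\sum g(C)\le\sum g(D)$, and so
$$\sum_v\varphi(v)\le\sum_v\varphi^*(v)+E.\tag{4}$$

If $\varphi(v)>0$, the cell $C$ in which $v$ is reflex has at most two colors. On the dual tree of $\Delta^*$, draw an arrow of weight $\min(\varphi(v),\varphi^*(v))$ from $h(v)$ to the home of the other color of $C$. If there is no other color, draw a loop. The arrows with any one tail have weight at most $\sqrt r\log\theta$. Apply Lemma 8, and let $J$ run through the successive sets of deleted cells.

Consider the contribution of the charges at $v$ to (3).

- If $h(v)\in J$, it is at most $(\varphi(v)-\varphi^*(v))_+$.
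- If $h(v)\notin J$ and $v$ has an arrow with head in $J$, it is $\varphi(v)$. This equals $(\varphi(v)-\varphi^*(v))_+$ plus the weight of the arrow.
- Otherwise it is zero.

Lemma 8 therefore gives
$$\log\frac{w(\Delta)}{w(\mathcal H_J)}\le\sum_v\Big[(\varphi(v)-\varphi^*(v))_++\tfrac12\min(\varphi(v),\varphi^*(v))\Big]+\sqrt r\log\theta+E.$$
The expression in brackets equals $\frac12\max(\varphi(v),\varphi^*(v))+\frac12(\varphi(v)-\varphi^*(v))$. Each charge is at most $\log\theta$, and at most $r$ vertices are charged. Using (4), we conclude that
$$\log\frac{w(\Delta)}{w(\mathcal H_J)}\le\frac r2\log\theta+O(r+\sqrt r\log n).\tag{5}$$

**Linking consecutive packings.** Suppose that $J'=J\cup\{D\}$ follows $J$. In $\mathcal H_{J'}$, replace $D$ by $\bigcup_C\mathcal P_{CD}$. The resulting packing refines both $\mathcal H_J$ and $\mathcal H_{J'}$, and we insert it between them. Its weight is $e^{-g(D)}w(\mathcal H_{J'})$. Since $g(D)\le\sqrt r\log\theta+E$, it also satisfies a bound of the form (5).

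The full sequence has $O(n)$ packings. Each of its cells lies in a cell of $\Delta$ or of $\Delta^*$, and so has fewer than $\sqrt r$ reflex angles. By Lemma 5, Proposition 3 applies with
$$K=n^{O(\sqrt r)}\qquad\text{and}\qquad B=\theta^{r/2}e^{O(r+\sqrt r\log n)}.$$
Together with Theorem 1(i), this proves the upper bound.

**Theorem 9** *Let $n\ge4$ and $1\le r\le n$. On every simple $n$-gon in general position with at most $r$ reflex vertices, the triangulation walk has*
$$\tau\le(n/r)^{r/2}\,e^{O(r+\sqrt r\log n)} .$$

**Corollary 10** *Let $1\le r=r(n)\le n$.*

*(i) If $r\to\infty$ and $r=o(n)$, then $\log\tau^*(n,r)\sim\frac r2\log(n/r)$.*

*(ii) The quantity $\tau^*(n,r)$ is bounded by a polynomial in $n$ if and only if $r$ is bounded.*

**Proof.** Theorems 4 and 9 give the two-sided estimate in the introduction, whose lower bound is trivial when $r<4$ or $r>n/4$. Part (i) follows because $\sqrt r\log n=O(r)+\sqrt r\log(n/r)$.

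For (ii), Theorem 9 covers bounded $r$. If $r$ is unbounded, then for each fixed $r_0$ there are infinitely many $n$ with $\tau^*(n,r)\ge\tau^*(n,r_0)\ge n^{r_0/2-O(1)}$. □

## 5 Conclusions

Polynomial mixing of the triangulation walk extends from convex polygons to polygons with a bounded number of reflex vertices. In the worst case it extends no further, even among star-shaped polygons. The degree of the polynomial is asymptotically half the number of reflex vertices.

Two questions remain. The term $O(\sqrt r)$ in the exponent comes from balancing the number of cells against the estimate of Lemma 5, and we do not know whether it can be replaced by $O(1)$. Also, Section 4 uses the fact that the cells of a dissection form a tree. This fails for polygons with holes, where the constant $1/2$ may change.
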